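\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{{\mathbf E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Contracting Experts for Second Opinions:\\ Lower Bounds for Sequential Hiring With Unknown Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braverman and Oshri showed that a principal who auctions one forecasting contract does as well as if he had the second-best expert in-house, although he knows nothing about research costs. We ask how far this extends when experts can be consulted one after another. Experts are risk-neutral, share a full-support prior, and have conditionally independent signals. The benchmark is the utility of consulting sequentially, in-house, all $k$ experts except the most valuable one. For differentiable, non-affine preference curves we show that no truthful mechanism guarantees any positive fraction of this benchmark once $k\ge3$, with exactly one exception up to scaling and affine terms. The exception is the negative of the prior-weighted geometric mean. For that curve the original single-contract auction guarantees a $1/(k-1)$ fraction. We prove that this is optimal up to a factor $O(\log k)$, and up to a constant when the event has more than $k$ outcomes.
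\end{abstract}

\section{Introduction}

We study a principal who wants a probability forecast of an event and can pay several experts for research. A physician, for example, may order a cheap screening test and call a specialist only if the result is inconclusive. If the laboratories belonged to him, he would know their costs and could choose each test in light of the earlier ones. Outside laboratories keep their costs private. We ask how much of the in-house utility he can still obtain.

When only one expert is to be hired, Braverman and Oshri \cite{BO} give a clean answer: private costs amount to losing the best expert. This holds for every preference curve and however thin the margin between value and cost. They name the restriction to one expert as their main limitation, and suggest that an assumption such as independence may allow progress. We show that, for sequential consultation and differentiable curves, independence does not rescue the guarantee. In the worst case no mechanism does much better than their auction.

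\subsection{Connections to Prior Work}

Contracts for one expert's costly research are studied in \cite{Carroll,PW}. Hu, Wainwright and Bates \cite{HWB} recently obtained a second-score guarantee for buying data, again from a single winner. Cornfeld, Lehrer and Solan \cite{CLS} study the sequential choice of consultants when costs are known. We know of no earlier bounds on the principal's share of a sequential benchmark under private costs.

Benchmarks that discount the top participant come from prior-free auctions \cite{GHKSW}. The closest to ours is that of Micali and Valiant \cite{MV}, whose combinatorial auction earns a logarithmic fraction of the welfare without the top bidder. One might expect the same here, at least for the logarithmic scoring rule, under which conditionally independent signals are substitutes \cite{CW}. That expectation fails because one test can move the belief to a point where another is worth more. This effect is familiar in the study of the value of information; see \cite{SMA} for a recent account.

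It is also well known that complementary sellers can command large rents \cite{AT,CFHK}. Our proofs use Myerson's payment formula and virtual costs \cite{Myerson}, the obstacle to dominant-strategy bilateral trade \cite{HR}, the equal-revenue distribution \cite{GHKSW}, and the large-market argument of Mailath and Postlewaite \cite{MP}. In such lower bounds one is normally free to choose the buyer's valuation. Here the preference curve is given, and we may choose only independent tests and their costs. Our contribution is to determine exactly which curves allow a positive guarantee, and to construct hard markets for every differentiable curve. The exceptional curve is itself classical. Its multiplicative property underlies Chernoff's bound \cite{Chernoff}, and its symmetric binary form is a splitting criterion of Kearns and Mansour \cite{KM}.

\subsection{Results}

The event has $n\ge2$ outcomes and a common prior $\rho_0$ of full support. The principal's preference curve $P$ gives his utility for each posterior in the simplex $\Delta$. Throughout, $P$ is continuous, convex and not affine, with $P(\rho_0)=0$. All parties are risk-neutral, and different experts' signals are independent given the outcome. We call $P$ \emph{smooth} if it is differentiable in the interior of $\Delta$; in \cite{BO} it is twice differentiable.

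Let $N$ be the set of $k\ge2$ experts, and let $W(S)$ be the best expected utility, net of research costs, from consulting the experts in $S$ sequentially in-house. Put
\[
B_r=\min_{|R|=r}W(N\setminus R),\qquad B=B_1 .
\]
If only one expert could be consulted, $B$ would be the second largest of the numbers $U_i=W(\{i\})$, which is the benchmark of \cite{BO}. Let $\alpha_k$ be the supremum of all $\alpha$ for which some truthful mechanism, satisfying the participation constraint, gives the principal expected utility $U_P\ge\alpha B$ in every market of $k$ experts. The mechanism may be randomized and sequential, and may depend on $P$ and $\rho_0$.

We call $P$ \emph{geometric} if it equals an affine function minus a positive multiple of
\[
\Gamma(\rho)=\prod_{\omega}\bigl(\rho(\omega)/\rho_0(\omega)\bigr)^{\rho_0(\omega)} .
\]
For a binary event with a uniform prior, $\Gamma=2\sqrt{\rho(1-\rho)}$. The curves of the quadratic and logarithmic scoring rules are not geometric for any prior.

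\begin{theorem}\label{thm:main}
Let $P$ be smooth and not geometric.
\begin{enumerate}
\item[(a)] $\alpha_k=0$ for every $k\ge3$.
\item[(b)] There is $\eta>0$, depending only on $P$ and $\rho_0$, with the following property. For every $k\ge200$ there is a market of $k$ experts, with known tests and independent random costs, in which
\[
\E B_{\lfloor k/200\rfloor}\ge\eta/25\qquad\text{and}\qquad \E U_P\le\eta\,e^{-k/52}
\]
in every Bayes--Nash equilibrium, satisfying participation, of every mechanism.
\end{enumerate}
\end{theorem}

Thus the failure persists when the principal knows the cost distribution, a constant fraction of the experts is removed from the benchmark, and the benchmark stays bounded away from zero. For the remaining smooth curves a guarantee exists, but hiring a single expert is close to optimal in the worst case.

\begin{theorem}\label{thm:geo}
Let $P$ be geometric. The auction of \cite{BO} guarantees $U_P\ge B/(k-1)$. Conversely, $\alpha_k=O(\log k/k)$ for every $n\ge2$, and $\alpha_k=O(1/k)$ if $n>k$. The implied constants are absolute.
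\end{theorem}

Behind this division is a criterion that needs no smoothness. Let $v_\sigma(\rho)$ be the expected increase in $P$ from running test $\sigma$ at belief $\rho$. We call $P$ \emph{peaked} if $v_\sigma(\rho)\le v_\sigma(\rho_0)$ for all $\sigma$ and $\rho$, so that every test is most valuable at the prior.

\begin{theorem}\label{thm:criterion}
Let $k\ge3$, with $P$ not necessarily smooth. If $P$ is peaked, then $\alpha_k\ge1/(k-1)$. Otherwise $\alpha_k=0$.
\end{theorem}

All the impossibility results hold even if the principal knows the tests and observes who runs them and what they show. Only the costs need to be private.

\section{Problem Definition}

A \emph{test} $\sigma$ has finitely many signals $s$, and $\sigma_s(\omega)$ is the probability of $s$ given outcome $\omega$. An expert's private type is a finite set of tests with nonnegative costs. She runs at most one of them, once, and can do nothing for free.

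\begin{mydef}
A \emph{plan} is a decision tree. At each node it stops, or chooses an unused expert and one of her tests and branches on the signal. Its \emph{welfare} $w_\pi$ is the expected value of $P$ at the final posterior minus the expected cost. The in-house utility $W(S)$ is the largest welfare of a plan using only experts in $S$.
\end{mydef}

A mechanism is a game with finitely many rounds in which the parties exchange messages and experts are given opportunities to test. Payments are made after the outcome is observed. The principal's utility is $P$ at his last belief before that observation, minus the payments. Write $R_i$ for expert $i$'s expected payment minus her expected cost. We assume that expected utilities and testing probabilities are measurable in the types.

\begin{mydef}
A mechanism is \emph{truthful} if the strategy it prescribes for each type is dominant. It satisfies \emph{participation} if $R_i\ge0$ for every expert and every profile of types. For a Bayes--Nash equilibrium, participation only requires $R_i\ge0$ on average over the other experts' types.
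\end{mydef}

We use the following result for the positive statements.

\begin{theorem}[{\cite[Theorem 1.1]{BO}}]\label{thm:BO}
Selling a proper scoring rule with expected score $P$ by a second-price auction, before any research is done, is truthful and satisfies participation. The principal's expected utility is the second largest $U_i$.
\end{theorem}

The proof of this theorem only needs such a scoring rule to exist. If $P$ has kinks or infinite slope, one uses a subgradient on the smallest face of $\Delta$ containing the report. As with the logarithmic rule, outcomes reported to be impossible score $-\infty$ \cite{GR}.

For the negative statements, fix the types and all coins tossed by the mechanism and the experts. Which tests are run is then a function of earlier signals, so the play follows a plan $\Pi$. The principal learns at most what $\Pi$ reveals. Since $P$ is convex, averaging over the coins gives
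\begin{equation}\label{eq:account}
U_P\le\E\,w_\Pi-\sum_iR_i .
\end{equation}
The rents $R_i$ are bounded by a standard argument \cite{Myerson}.

\begin{lemma}\label{lem:rent}
Suppose each expert has at most one test, which is fixed, and only its cost $c_i$ varies. Let $X_i(c)$ be the probability that she runs it.
\begin{enumerate}
\item[(a)] In a truthful mechanism satisfying participation, $R_i(c)\ge\int_{c_i}^{\bar c}X_i(z,c_{-i})\,dz$ for all $\bar c\ge c_i$.
\item[(b)] Let the costs be independent, with $c_i$ uniform on $\{c_i^-,c_i^+\}$ and $c_i^-\le c_i^+$. Let $\widetilde W$ be $W(N)$ computed at the \emph{virtual costs} $2c_i-c_i^-$. Then $\E U_P\le\E\widetilde W$ in every Bayes--Nash equilibrium satisfying participation.
\end{enumerate}
\end{lemma}

\begin{proof}
An expert can follow the entire strategy of a type with the same test and another cost. In (a) this gives $R_i(z,c_{-i})\ge R_i(z',c_{-i})+(z'-z)X_i(z',c_{-i})$ for all $z,z'$. So $R_i$ is convex in her cost, with subgradient $-X_i$. Integrate and use $R_i(\bar c,c_{-i})\ge0$.

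In (b) the cheap type can imitate the expensive one, so
\[
\E R_i\ge\tfrac12(c_i^+-c_i^-)\,\E[X_i\mid c_i=c_i^+]=\E[(c_i-c_i^-)X_i].
\]
By \eqref{eq:account}, $\E U_P$ is at most the expected welfare of $\Pi$ at the virtual costs.
\end{proof}

We will also use Hoeffding's inequality: the fraction of heads in $m$ fair tosses exceeds $\frac12+t$ with probability at most $e^{-2mt^2}$.

\section{Principal Preference Curves}

Products, quotients and exponentials of vectors are taken coordinatewise. For a nonzero vector $x\ge0$, write $|x|=\sum_\omega x(\omega)$ and $[x]=x/|x|$. The value of learning the outcome at belief $\rho$ is
\[
L(\rho)=\sum_\omega\rho(\omega)P(\mathbf 1_\omega)-P(\rho),
\]
where $\mathbf 1_\omega$ is a vertex of $\Delta$. The function $L$ is concave, nonnegative and zero at the vertices. Since $P$ is not affine, $L(\rho_0)>0$. Extend it by $L(x)=|x|L([x])$ and $L(0)=0$. Bayes' rule gives
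\[
v_\sigma(\rho)=L(\rho)-\sum_sL(\rho\sigma_s)\ge0 .
\]
The \emph{contribution} of a node in a plan is the probability of reaching it times $v_\sigma(\rho)-c$, where $\rho$, $\sigma$ and $c$ are the belief, test and cost at that node. By conditional independence, the welfare of a plan is the sum of its contributions.

\begin{lemma}\label{lem:peaked}
If $P$ is peaked, the auction of Theorem \ref{thm:BO} gives $U_P\ge B/(k-1)$. Every geometric curve is peaked.
\end{lemma}

\begin{proof}
If $P$ is peaked, the nodes using expert $i$ contribute at most $U_i$ in total. Hence $W(S)\le\sum_{i\in S}U_i$. Removing an expert with the largest $U_i$ shows that $B$ is at most $k-1$ times the second largest.

If $P$ is geometric, then $L$ is a multiple of $\Gamma$. Since $\Gamma(\rho\sigma_s)=\Gamma(\rho)\Gamma(\rho_0\sigma_s)$ and $\Gamma(\rho_0)=1$, we have $v_\sigma(\rho)=\Gamma(\rho)v_\sigma(\rho_0)$. The weighted AM--GM inequality gives $\Gamma(\rho)\le1$.
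\end{proof}

For the converse, very simple tests suffice. The \emph{all-or-nothing test} $\lambda\in[0,1]^n$ returns a blank with probability $\lambda(\omega)$ and otherwise names the outcome $\omega$. Its value is $v_\lambda(\rho)=L(\rho)-L(\rho\lambda)$. If all tests are of this kind, some optimal plan is a list of experts, consulted in order until the outcome is named or the list ends.

\begin{lemma}\label{lem:rigid}
Let $P$ be smooth and not geometric. There is an all-or-nothing test $\lambda>0$ such that $v_\lambda$ has a nonzero derivative at $\rho_0$ in some direction within $\Delta$, and $q=[\rho_0\lambda]$ satisfies $L(q)<v_\lambda(\rho_0)$. In particular, $P$ is not peaked.
\end{lemma}

\begin{proof}
On the open orthant $L$ is concave and differentiable, hence continuously differentiable. For an interior belief $q$ let
\[
D(q)=(q/\rho_0)\,\nabla L(q),
\]
which is the gradient of $x\mapsto L(xq/\rho_0)$ at $x=\rho_0$. Call $q$ \emph{balanced} if all coordinates of $D(q)$ are equal. By Euler's identity $\langle q,\nabla L(q)\rangle=L(q)$, their common value is then $L(q)$.

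If every interior belief were balanced, we would have $x(\omega)\partial_\omega L(x)=\rho_0(\omega)L(x)$ for all $\omega$ throughout the open orthant. The function $\Gamma$ satisfies the same equations, so $L/\Gamma$ would be constant and $P$ would be geometric. Hence some interior $q'$ is unbalanced.

We claim that there is an interior $q$ with $L(q)<L(\rho_0)$ such that $\rho_0$ or $q$ is unbalanced. If $\rho_0$ is unbalanced, take $q$ near a vertex. Otherwise $\nabla L(\rho_0)$ has equal coordinates, so $\rho_0$ maximizes $L$ on $\Delta$. We can take $q=q'$ unless $q'$ is another maximizer. In that case, move from $q'$ towards a vertex along a segment that avoids $\rho_0$, and let $q''$ be the last maximizer on it. This point is interior, so $D(q'')=L(\rho_0)\,q''/\rho_0$. As $q''\ne\rho_0$, it is unbalanced. By continuity so are the points just beyond it, which proves the claim.

Now let $\lambda=\eps q/\rho_0$. The gradient of $v_\lambda$ at $\rho_0$ is $D(\rho_0)-\eps D(q)$, which has equal coordinates for at most one $\eps$. For all small $\eps>0$ we also have $\lambda\le1$ and $v_\lambda(\rho_0)=L(\rho_0)-\eps L(q)>L(q)$.
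\end{proof}

\section{Three Experts}

We now prove Theorem \ref{thm:criterion}, which together with Lemma \ref{lem:rigid} gives Theorem \ref{thm:main}(a). Two experts will be profitable only as a pair, and their rents will absorb nearly all of the pair's surplus. A third will be slightly profitable alone, by an amount whose scale the principal does not know.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The peaked case is Lemma \ref{lem:peaked}. Otherwise, choose $\tau$ and $\rho$ with $v_\tau(\rho)>v_\tau(\rho_0)$. We may assume $k=3$, since further experts can be given no tests.

\medskip\noindent\emph{The pair.}
Expert 1 has an all-or-nothing test proportional to $\rho/\rho_0$, so a blank leads to belief $\rho$. Expert 2 has test $\tau$. Let $V_1,V_2$ be the values of these tests at $\rho_0$. There are finitely many plans $\pi$ for the pair. Each $w_\pi$ is affine in $c=(c_1,c_2)$ with gradient $-(x_1(\pi),x_2(\pi))$, where $x_i(\pi)$ is the probability of using expert $i$. For a nonempty plan, $\max_ix_i(\pi)=1$.

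The polygon $Z=\{c: w_\pi(c)\le0\text{ for all }\pi\}$ lies in the quadrant $Q=[V_1,\infty)\times[V_2,\infty)$. It contains every point of $Q$ with at least one sufficiently large coordinate. If all its edges were parallel to the axes, it would therefore equal $Q$. But at $c=(V_1,V_2)$, consulting expert 1 and then, after a blank, expert 2 has positive welfare. So $Z$ has an edge parallel to neither axis. Let $c^*$ lie in the relative interior of this edge; then $c_i^*>V_i\ge0$.

Call a nonempty plan \emph{tight} if $w_\pi(c^*)=0$. Tight plans exist, and their welfare vanishes along the whole edge. Their vectors $(x_1,x_2)$ are normal to the edge and have largest coordinate 1, so they all equal one vector $(a_1,a_2)>0$. For $b>0$ let
\[
c_i=c_i^*+\frac b{a_i}\Bigl(y_i-\frac12\Bigr),\qquad y\in T=\{y\ge0: y_1+y_2\le1\},\qquad s=1-y_1-y_2 .
\]
Tight plans have welfare $bs$. Fix $b$ so small that, on $T$, the costs are positive and all other nonempty plans have welfare at most $-\gamma$, for some $\gamma>0$.

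\medskip\noindent\emph{The third expert.}
Let $\eps>0$ be small and set
\[
u_1=\eps L(\rho_0),\qquad \delta=\frac{u_1}{(1-\eps)b},\qquad u_0=u_1\sqrt\delta .
\]
Expert 3's test tosses an independent coin. It names the outcome with probability $\eps$ and is otherwise blank, so its value is $u_1$. Her cost is $u_1-u$, where $u\in[u_0,u_1]$ has $\Pr[u\ge z]=u_0/z$ on this interval. Then
\[
\E\bigl[u\,1_{u=u_1}\bigr]=u_0,\qquad \E u=u_0\bigl(1+\ln(u_1/u_0)\bigr)\ge\tfrac12u_0\ln(1/\delta).
\]
We weight $y\in T$ by $f(y)=(s+\delta)^{-3}$. The area element of $T$ in the variable $s$ is $(1-s)\,ds$. For $\delta\le1/4$ it follows that
\[
\int_Tf\le\frac1{2\delta^2},\qquad \int_{T\cap\{s\ge\delta\}}f\ge\frac12\int_\delta^{2\delta}\frac{ds}{(s+\delta)^3}\ge\frac1{29\delta^2}.
\]
After removing one expert, either the pair or expert 3 remains, so $B\ge\min(bs,u)$. This minimum is $u$ when $s\ge\delta$. Hence
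\begin{equation}\label{eq:bench}
\int_Tf\,\E_uB\ge\frac{u_0\ln(1/\delta)}{58\,\delta^2}.
\end{equation}

\medskip\noindent\emph{The rents.}
Take a truthful mechanism satisfying participation. Lemma \ref{lem:rent}(a) gives $R_1\ge(b/a_1)\int_{y_1}^{1-y_2}X_1(z,y_2,u)\,dz$. Changing the order of integration, $\int_TfR_1\ge(b/a_1)\int_Th_1X_1$, where
\[
h_1(y)=\int_0^{y_1}f(z,y_2)\,dz=\tfrac12\bigl[(s+\delta)^{-2}-(1-y_2+\delta)^{-2}\bigr]\ge0 .
\]
The same holds with the indices exchanged. Similarly,
\[
\E_uR_3\ge\int_{u_0}^{u_1}X_3(y,z)\frac{u_0}z\,dz=\E_u\bigl[uX_31_{u<u_1}\bigr].
\]
By \eqref{eq:account}, $\int_Tf\,\E_uU_P\le\int_T\E_u\max_\Pi\Psi(\Pi)$, where $\Pi$ ranges over plans for all three experts and
\[
\Psi(\Pi)=f\cdot\bigl(w_\Pi-u\,x_3(\Pi)1_{u<u_1}\bigr)-\sum_{i=1,2}\frac b{a_i}h_ix_i(\Pi).
\]

Given $\Pi$, let $\pi$ be the plan for the pair that skips expert 3 and proceeds as if her result were blank. Toss her coin in advance. With probability $1-\eps$ the two plans use the pair in the same way. In the other case the information is worth at most $L(\rho_0)$. Therefore
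\[
x_i(\Pi)\ge(1-\eps)x_i(\pi)\quad(i=1,2),\qquad w_\Pi\le(1-\eps)w_\pi+u_1 .
\]

Case 1: $\pi$ is empty. Then either $\Pi$ is empty, or it starts with expert 3 and stops after a blank, in which case $w_\Pi\le u$. So $\Psi\le fu\,1_{u=u_1}$.

Case 2: $\pi$ is nonempty and not tight. For small $\eps$ we have $w_\Pi\le-(1-\eps)\gamma+u_1<0$, so $\Psi\le0$.

Case 3: $\pi$ is tight. Then $w_\Pi\le(1-\eps)b(s+\delta)$, and the singular terms cancel:
\[
\Psi\le(1-\eps)b\bigl[(s+\delta)^{-2}-h_1-h_2\bigr]\le\frac b2\sum_{i=1,2}(1-y_i+\delta)^{-2}.
\]

We have $\int_T(1-y_i+\delta)^{-2}=\int_0^1t(t+\delta)^{-2}dt\le\ln(1+1/\delta)$. Adding the bounds from Cases 1 and 3,
\[
\int_Tf\,\E_uU_P\le\frac{u_0}{2\delta^2}+b\ln(1+1/\delta)\le\frac{u_0}{\delta^2}
\]
for small $\eps$, because $u_0/\delta^2=(1-\eps)b\,\delta^{-1/2}$. By \eqref{eq:bench}, a guarantee $U_P\ge\alpha B$ forces $\alpha\le58/\ln(1/\delta)$. Letting $\eps\to0$ finishes the proof.
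\end{proof}

\section{Large Markets}

In the last proof the benchmark tends to zero. To keep it fixed, we divide the work of the first expert among many \emph{screeners}. Each moves the belief slightly, and a \emph{specialist} is worth calling only after most of them have been used.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $\lambda$ and $q$ from Lemma \ref{lem:rigid}. For $a\in\mathbb R^n$ let $\rho_t=[\rho_0e^{-ta}]$. Every direction within $\Delta$ is the initial velocity of such a path, so we can choose $a$ such that $v_\lambda(\rho_t)$ has derivative 1 at $t=0$. Put $A(x)=\langle ax,\nabla L(x)\rangle$. Adding $\Lambda$ to every coordinate of $a$ leaves $\rho_t$ unchanged and adds $\Lambda L$ to $A$. Since $L(q)<L(\rho_0)$, we may assume that $a>0$ and $A(\rho_0)>\max(A(q),0)$.

Let $\delta=1/100$ and $m=\lceil k/2\rceil$. There are $m$ screeners. Screener $i$ has the all-or-nothing test $e^{-\eta a/m}$ at cost
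\[
\frac\eta m\bigl(A(\rho_0)+\delta+y_i\bigr),
\]
where the $y_i$ are independent and uniform on $\{0,\frac12\}$. The other experts are specialists, with test $\lambda$ at the known cost $v_\lambda(\rho_0)+2\eta/3$.

A screener's test at an interior belief $\rho$ has value $\int_0^{\eta/m}A(\rho e^{-ta})\,dt$. From any belief, the probability that a given set of screeners all return blanks is at least $\theta=e^{-\eta\max_\omega a(\omega)}$. By continuity and the choice of $a$, we can fix $\eta>0$, independently of $m$, so that for all $t\in[0,\eta]$:
\begin{enumerate}
\item[(i)] a screener's value at $\rho_t$ is within $\delta\eta/m$ of $A(\rho_0)\eta/m$, and her value at $[\rho_t\lambda]$ is at most $A(\rho_0)\eta/m$;
\item[(ii)] $|v_\lambda(\rho_t)-v_\lambda(\rho_0)-t|\le\delta\eta$;
\item[(iii)] $\theta\ge1-\delta$ and $L([\rho_t\lambda])\le\theta\,v_\lambda(\rho_0)$.
\end{enumerate}

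Removing $\lfloor k/200\rfloor\le\delta m$ experts leaves a specialist and at least $(1-\delta)m$ screeners. Consult these screeners and then the specialist. By (i), screener $i$ contributes at least $-(2\delta+y_i)\eta/m$. By (ii) and (iii), the specialist contributes at least $(1-\delta)(\frac13-2\delta)\eta\ge0.31\eta$. Thus $B_{\lfloor k/200\rfloor}\ge\eta\,(0.29-\frac1m\sum_iy_i)$, and the right side has expectation $\eta/25$.

Now consider the virtual costs, in which each $y_i$ is doubled. After the first specialist's blank, the belief is $[\rho_t\lambda]$ for some $t\le\eta$. Continuing with screeners alone gains nothing, by (i). A continuation that includes another specialist yields information worth at most $L([\rho_t\lambda])$ at an expected cost of at least $\theta v_\lambda(\rho_0)$, so it gains nothing either. We may therefore restrict to lists of screeners followed by at most one specialist.

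Suppose the market has $\ell m$ cheap screeners and the list uses $hm$ expensive ones. Each cheap screener contributes at most 0, and each expensive one at most $-(1-\delta)\eta/m$. The specialist contributes at most $\eta(\ell+h+\delta-\frac23)^+$. Since $h\le1$,
\[
\widetilde W\le\eta\bigl(\ell+2\delta-\tfrac23\bigr)^+\le\eta\,1_{\ell>0.64}.
\]
Hoeffding's inequality gives $\Pr[\ell>0.64]\le e^{-m/26}\le e^{-k/52}$. Lemma \ref{lem:rent}(b) completes the proof.
\end{proof}

\section{Geometric Curves}

For a geometric curve no test is ever worth more than at the prior, so the constructions above are unavailable. A test can, however, restore value that an earlier test removed. We use specialists who are profitable only very near the prior and whose blanks displace the belief. Other experts, the \emph{carriers}, can put it back in range, but only in particular combinations.

\begin{proof}[Proof of Theorem \ref{thm:geo}]
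The guarantee is Lemma \ref{lem:peaked}. If all experts learn the outcome for free, then $U_P\le W(N)=B$. So $\alpha_k\le1$, and it suffices to treat large $k$. Rescale so that $L=\Gamma$.

Give the space $H=\{z\in\mathbb R^n:\langle\rho_0,z\rangle=0\}$ the Euclidean norm $\|z\|^2=\frac12\sum_\omega\rho_0(\omega)z(\omega)^2$. On $H$ the function $\varphi(z)=\langle\rho_0,e^z\rangle-1$ is nonnegative, and $\varphi(z)=\|z\|^2+O(\|z\|^3)$ near zero. An expert with \emph{rate} $b$ and \emph{step} $d\in H$ has the all-or-nothing test $e^{\eta d-b}$. We will let $\eta\to0$ with $k$, $\rho_0$ and the steps fixed. The $o(1)$ terms refer to this limit, and are uniform over the finitely many lists and cost profiles.

Suppose the experts before her in a list have total rate $\bar b$ and total step $z$. We call $z$ her \emph{position}. After their blanks the unnormalized belief is $x=\rho_0e^{\eta z-\bar b}$, with $L(x)=e^{-\bar b}$ and $|x|=e^{-\bar b}(1+\varphi(\eta z))$. If her cost is $c$, she contributes
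\begin{equation}\label{eq:step}
e^{-\bar b}\bigl(1-e^{-b}-c-c\,\varphi(\eta z)\bigr).
\end{equation}

Let $\beta=1-e^{-1/(20k)}$ and $u=\beta\eta^2/2$. A specialist has rate $1/(20k)$ and known cost $\beta-3u$. A carrier has rate $b=\eta\max_\omega d(\omega)$ and cost $1-e^{-b}+yu=O(\eta)$, where $y$ is uniform on $\{0,\gamma\}$, independently for each carrier. For small $\eta$ these are valid tests with nonnegative costs, and $0.9\le e^{-\bar b}\le1$ always. From now on we measure utility in units of $u$. By \eqref{eq:step}:
\begin{itemize}
\item A specialist contributes $e^{-\bar b}(3-2\|z\|^2+o(1))$. Her contribution is never above 3, and is negative if $\|z\|^2\ge2$.
\item A carrier contributes at least $-y-o(1)$. At her virtual cost she contributes at most $-1.8y$.
\end{itemize}
Experts not used in the following constructions have no tests.

\medskip\noindent\emph{Any number of outcomes.}
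Let $m=\lceil72\ln k\rceil$ and $g=\lfloor k/(m+1)\rfloor$, and fix a unit vector $f\in H$. Form $g$ groups, each with one specialist and $m$ carriers. The carriers have the distinct steps $-2f,-4f,\dots,-2^{gm}f$. Each specialist's step makes the steps in her group sum to zero. By uniqueness of binary expansions, a set of these experts has total step zero exactly when it is a union of whole groups. Any other total step has norm at least 2. Take $\gamma=4/m$, and let $Y_j$ be the number of expensive carriers in group $j$.

After one expert is removed, $g-1$ groups are intact. Consult them in turn, each with its specialist first. Every specialist is then at position zero, so $B\ge2.7(g-1)-\frac4m\sum_jY_j-o(1)$. Hence $\E B\ge0.7g-2.7-o(1)$.

At virtual costs, a list has positive welfare only if it has a specialist at position zero. Consider the last such specialist. The experts after her contribute at most zero, and those before her form a union of whole groups. Therefore
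\[
\widetilde W\le3+\sum_{j=1}^g\bigl(3-7.2\,Y_j/m\bigr)^+ .
\]
A term of the sum is nonzero only if $Y_j<5m/12$, which has probability at most $e^{-m/72}\le1/k$. So $\E\widetilde W\le6$. By Lemma \ref{lem:rent}(b), $\alpha_k\le6/(0.7g-2.7)=O(\log k/k)$.

\medskip\noindent\emph{More than $k$ outcomes.}
Now let $m=\lfloor k/4\rfloor$. Since $\dim H=n-1\ge4m$, there are orthonormal vectors $f^j_t\in H$ for $j\in\{1,2\}$ and $1\le t\le2m$. Put $f_0^j=0$. Form two chains of $2m$ experts, in which member $t$ of chain $j$ has step $f_t^j-f_{t-1}^j$. The first $m$ members are carriers and the last $m$ are specialists. Take $\gamma=4/3$, and let $Y_j$ be the number of expensive carriers in chain $j$.

In any set of these experts, each maximal run of consecutive members of a chain adds 2 to the squared norm of the total step, except that a run starting at $t=1$ adds 1. So a nonempty set has squared norm 1 if it is an initial segment of one chain, and at least 2 otherwise.

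After one expert is removed, some chain is intact. Consulting it in order gives $B\ge0.9m-\frac43\max(Y_1,Y_2)-o(1)$. Since $\E|Y_1-Y_2|\le\sqrt m$, we get $\E B\ge\frac7{30}m-\sqrt m-o(1)$.

In any list, the first specialist contributes at most 3. A later specialist contributes a positive amount only if her predecessors form an initial segment of a chain, and then she contributes at most $1+o(1)$. That segment contains a specialist, and hence all the carriers of its chain. The segments arising in one list are distinct and nested, so they belong to one chain and there are at most $m$ of them. Thus
\[
\widetilde W\le3+\sum_{j=1,2}(m-2.4\,Y_j)^++o(1).
\]
As before, $\E\widetilde W\le3+2me^{-m/72}+o(1)$, which is below 60 for small $\eta$. Lemma \ref{lem:rent}(b) gives $\alpha_k=O(1/k)$.
\end{proof}

\section{Discussion}

The number three in Theorems \ref{thm:main} and \ref{thm:criterion} cannot be lowered. With two experts $B$ is the smaller $U_i$, so Theorem \ref{thm:BO} gives $\alpha_2=1$ for every curve.

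The smooth exception is narrow. A curve is geometric for at most one prior, since $\rho_0$ is the unique maximizer of $\Gamma$. On the segment from a vertex $\mathbf 1_\omega$ to $\rho_0$, at distance $t$ from the vertex, $\Gamma$ has order $t^{1-\rho_0(\omega)}$. In contrast, $L=O(t)$ for a Lipschitz curve and $L=O(t\log(1/t))$ for the logarithmic rule. So Theorem \ref{thm:main} applies, at every full-support prior, to the logarithmic rule and to all smooth non-affine Lipschitz curves.

Without smoothness there are other peaked curves. Suppose a binary event has a uniform prior and the principal only wants to guess it, so that $L(x)=\min(x(1),x(2))$. Then
\[
v_\sigma(\rho)\le L(\rho)\Bigl(1-\sum_s\min_\omega\sigma_s(\omega)\Bigr)=2L(\rho)\,v_\sigma(\rho_0)\le v_\sigma(\rho_0).
\]

\section{Future Work}

For geometric curves with a fixed number of outcomes, a factor of $\log k$ separates our bounds. For peaked curves with kinks, such as the last example, we know that $\alpha_k\ge1/(k-1)$ but have not determined its order.

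Our benchmark may adapt to signals and pays the true costs, and our hard markets can have thin margins between value and cost. The theorems therefore do not exclude guarantees against a benchmark that chooses all its tests in advance, or one whose costs are inflated by a constant factor. How much inflation a given curve needs is a natural next question.

\begin{thebibliography}{99}
\bibitem{AT} A. Archer and \'E. Tardos. Frugal path mechanisms. \emph{ACM Transactions on Algorithms} 3, 2007.
\bibitem{BO} M. Braverman and G. Oshri. Contracting experts with unknown cost structures. arXiv:1404.7239, 2014.
\bibitem{Carroll} G. Carroll. Robust incentives for information acquisition. \emph{Journal of Economic Theory} 181, 2019.
\bibitem{CFHK} M. Cary, A. Flaxman, J. Hartline and A. Karlin. Auctions for structured procurement. \emph{SODA}, 2008.
\bibitem{CW} Y. Chen and B. Waggoner. Informational substitutes. \emph{FOCS}, 2016. arXiv:1703.08636.
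\bibitem{Chernoff} H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23, 1952.
\bibitem{CLS} Y. Cornfeld, E. Lehrer and E. Solan. Choosing a consultant in a dynamic investment problem. arXiv:2404.19507, 2024.
\bibitem{GR} T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association} 102, 2007.
\bibitem{GHKSW} A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. \emph{Games and Economic Behavior} 55, 2006.
\bibitem{HR} K. Hagerty and W. Rogerson. Robust trading mechanisms. \emph{Journal of Economic Theory} 42, 1987.
\bibitem{HWB} Y. Hu, M. Wainwright and S. Bates. Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821, 2026.
\bibitem{KM} M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{Journal of Computer and System Sciences} 58, 1999.
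\bibitem{MP} G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 1990.
\bibitem{MV} S. Micali and P. Valiant. Resilient mechanisms for truly combinatorial auctions. Manuscript, 2008.
\bibitem{Myerson} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{PW} M. Papireddygari and B. Waggoner. Contracts with information acquisition, via scoring rules. \emph{EC}, 2022. arXiv:2204.01773.
\bibitem{SMA} N. Shah, S. Mandal and A. Azhar. All substitution is local. arXiv:2604.01443, 2026.
\end{thebibliography}

\end{document}
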